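\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\trace}{Tr}
\newcommand{\dsig}{\,\mathrm{d}\sigma(u)}

\title{Subgradients of convex matrix-valued functions:\\ a proof by reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A matrix-valued function on $\mathbb{R}^d$ that is convex in the L\"{o}wner order has a subgradient at every point, and
all its Clarke subgradients are subgradients in the sense of convex analysis. We give a short proof of this theorem of
Dolgopolik. A subgradient is written down explicitly, as the first moment of the directional derivative over the unit
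sphere, and is verified by pairing each point of the sphere with its mirror image. The proof requires neither
Rademacher's theorem, nor a separation theorem, nor induction on the dimension.
\end{abstract}

\section{Introduction}

Subgradients of a real-valued convex function are usually obtained from the Hahn--Banach theorem. For matrix-valued
functions this route is closed, because symmetric matrices do not form a lattice under the L\"{o}wner order.
Nevertheless, Dolgopolik \cite[Thm.~6]{Dolgopolik} proved that the subdifferential of a convex matrix-valued function on
$\mathbb{R}^d$ is always nonempty and contains the Clarke subdifferential. This is the main general theorem of
\cite{Dolgopolik}, and it supplies the subgradients on which the calculus rules of that paper operate.

The substantial part of the theorem is nonemptiness. In \cite{Dolgopolik} it comes from local Lipschitz continuity,
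Rademacher's theorem, and the theory of generalised Jacobians \cite{Clarke}. Rademacher's theorem was used in the same
way for cone-convex mappings in \cite[Thm.~3.7]{BelloCruz}. Existence theorems for ordered spaces that need not be
lattices go back to Zowe \cite{Zowe} and Fel'dman \cite{Feldman} (see the account in \cite{Nemeth}). Zowe's approach
rests on duality and the extremal structure of convex sets. Fel'dman's approach builds a subgradient one direction at a
time. In $\mathbb{R}^d$ it amounts to taking $d$ successive directional derivatives and showing by induction that each
of them adds a direction of linearity and preserves those already gained.

Our aim is to replace these constructions by one formula and one inequality. The formula is borrowed from convex
geometry: for a real-valued function it gives the classical Steiner point \cite[Sect.~1.7]{Schneider} of the
subdifferential, and in that setting it has already been used to select subgradients \cite{Grechuk,BobkovGotze}. The
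fact that a convex body contains its Steiner point is commonly proved by approximating the body or by averaging the
almost everywhere defined gradient of its support function, so quoting it would only move the difficulty elsewhere. We
do not use this fact. Our contribution is to apply the formula to matrix-valued functions and to verify it directly in
the L\"{o}wner order, by a single reflection.

Section~\ref{sect:Prelim} contains the notation and a standard lemma on directional derivatives. In
Section~\ref{sect:OneDim} we read off from this lemma the univariate theorems of \cite{Dolgopolik}, which suggest the
general formula. The main theorem is proved in Section~\ref{sect:MultiDim}; its proof depends on
Section~\ref{sect:Prelim} only.

\section{Preliminaries}
\label{sect:Prelim}

Let $\mathbb{S}^{\ell}$ be the space of real symmetric $\ell \times \ell$ matrices. We write $A \preceq B$ when
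$\langle z, A z \rangle \le \langle z, B z \rangle$ for all $z \in \mathbb{R}^{\ell}$. Such inequalities are therefore
preserved by sums, nonnegative multiples, limits, and integrals. Throughout the paper
$F \colon \mathbb{R}^d \to \mathbb{S}^{\ell}$ is convex, that is,
\[
  F(\alpha x + (1 - \alpha) y) \preceq \alpha F(x) + (1 - \alpha) F(y)
  \quad \forall x, y \in \mathbb{R}^d, \enspace \alpha \in [0, 1].
\]
Equivalently, all the real-valued functions $F_z(\cdot) = \langle z, F(\cdot) z \rangle$ are convex.

The subdifferential $\partial F(x)$ consists of the linear operators $V \colon \mathbb{R}^d \to \mathbb{S}^{\ell}$ such
that
\begin{equation} \label{eq:Subgrad}
  V h \preceq F(x + h) - F(x) \quad \forall h \in \mathbb{R}^d.
\end{equation}
(In \cite{Dolgopolik} an operator $V$ is identified with the tuple $(V e_1, \ldots, V e_d)$, where $e_i$ are the
canonical basis vectors.) The Clarke subdifferential $\partial_{Cl} F(x)$ is the convex hull of all limits
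$\lim_n F'(x_n)$, where $x_n \to x$ and $F$ is Fr\'{e}chet differentiable at each $x_n$.

We take only two facts from convex analysis. A convex function $f \colon \mathbb{R}^d \to \mathbb{R}$ is continuous
\cite[Cor.~10.1.1]{Rockafellar}, and its slopes $(f(x + t h) - f(x)) / t$ are nondecreasing in
$t \in \mathbb{R} \setminus \{ 0 \}$.

\begin{lemma} \label{lem:DirDeriv}
The function $F$ is continuous. For any $x \in \mathbb{R}^d$ the directional derivative
\[
  P(h) = F'(x; h) = \lim_{t \downarrow 0} \frac{F(x + t h) - F(x)}{t}
\]
exists for all $h \in \mathbb{R}^d$, is continuous and positively homogeneous in $h$, and satisfies
$P(u + v) \preceq P(u) + P(v)$ for all $u, v \in \mathbb{R}^d$. Moreover, for a linear operator $V$ one has
\begin{equation} \label{eq:Criterion}
  V \in \partial F(x) \quad \Longleftrightarrow \quad V h \preceq P(h) \text{ for all unit vectors } h.
\end{equation}
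\end{lemma}

\begin{proof}
Each $F_z$ is continuous. Its slopes converge as $t \downarrow 0$, since they are monotone and bounded below by the
slope at $t = -1$. The identity $4 F_{ij} = F_{e_i + e_j} - F_{e_i - e_j}$ transfers both properties to the entries of
$F$. Positive homogeneity of $P$ is clear. For subadditivity, subtract $F(x)$ from both sides of
\[
  F(x + t(u + v)) \preceq \tfrac{1}{2} F(x + 2 t u) + \tfrac{1}{2} F(x + 2 t v),
\]
divide by $t$, and let $t \downarrow 0$. Thus $P$ is itself convex, and hence continuous.

Monotonicity of the slopes gives $P(h) \preceq F(x + h) - F(x)$, which together with homogeneity proves
``$\Leftarrow$'' in \eqref{eq:Criterion}. For ``$\Rightarrow$'', replace $h$ by $t h$ in \eqref{eq:Subgrad}, divide by
$t$, and let $t \downarrow 0$.
\end{proof}

\section{Computing subgradients: univariate case}
\label{sect:OneDim}

For $d = 1$ we identify $V$ with the matrix $V 1$, and the one-sided derivatives of $F$ are $F'_+(x) = P(1)$ and
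$F'_-(x) = - P(-1)$. Theorems~4 and 5 of \cite{Dolgopolik} now follow at once.

\begin{proposition}
Let $d = 1$. Then for any $x \in \mathbb{R}$ one has $F'_-(x) \preceq F'_+(x)$ and
\[
  \partial F(x) = \big\{ V \in \mathbb{S}^{\ell} \bigm| F'_-(x) \preceq V \preceq F'_+(x) \big\}.
\]
If $F_{ii}$ is differentiable at $x$, then so is $F_{ij}$ for every $j$.
\end{proposition}

\begin{proof}
The formula is \eqref{eq:Criterion} with $h = \pm 1$. The matrix $J = F'_+(x) - F'_-(x)$ satisfies
$J = P(1) + P(-1) \succeq P(0) = 0$. In particular $J_{ij}^2 \le J_{ii} J_{jj}$, so $J_{ii} = 0$ forces $J_{ij} = 0$.
\end{proof}

Thus the midpoint $\frac{1}{2}(P(1) - P(-1))$ is a subgradient. For real-valued functions of two variables one may apply
this rule to each coordinate separately \cite{KhanYuan}, but for three variables one may not.

\begin{example}
Let $\ell = 1$ and $F(x) = \max\{ x^{(1)}, x^{(2)}, x^{(3)} \}$. At the origin the coordinatewise rule gives
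$V = (\frac{1}{2}, \frac{1}{2}, \frac{1}{2})$, which violates \eqref{eq:Subgrad} for $h = (1, 1, 1)$.
\end{example}

The midpoint is also the mean value of $u P(u)$ over the unit sphere $\{ -1, 1 \}$ of the real line. In this form the
rule extends to every dimension.

\section{Computing subgradients: multivariate case}
\label{sect:MultiDim}

Let $\sigma$ be the uniform probability measure on the unit sphere $U \subset \mathbb{R}^d$. It is invariant under
orthogonal transformations. Consequently,
\begin{equation} \label{eq:Moment}
  \int_U \langle u, h \rangle^2 \dsig = \frac{1}{d} \quad \forall h \in U,
\end{equation}
because the integral does not depend on $h \in U$ and its values at $e_1, \ldots, e_d$ add up to one. The next result is
\cite[Thm.~6]{Dolgopolik}, supplemented with an explicit subgradient.

\begin{theorem} \label{thrm:Main}
For any $x \in \mathbb{R}^d$ the linear operator
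\begin{equation} \label{eq:Steiner}
  V h = d \int_U \langle u, h \rangle F'(x; u) \dsig, \quad h \in \mathbb{R}^d,
\end{equation}
belongs to $\partial F(x)$. In particular, $\partial F(x) \ne \emptyset$. Furthermore,
$\partial_{Cl} F(x) \subseteq \partial F(x)$.
\end{theorem}

\begin{proof}
The integral exists, since $P = F'(x; \cdot)$ is continuous. Fix $h \in U$, and let
$u^* = u - 2 \langle u, h \rangle h$ be the reflection of $u$ in the hyperplane orthogonal to $h$. We claim that
\begin{equation} \label{eq:Reflection}
  \langle u, h \rangle \big( P(u) - P(u^*) \big) \preceq 2 \langle u, h \rangle^2 P(h) \quad \forall u \in U.
\end{equation}
Since $\langle u^*, h \rangle = - \langle u, h \rangle$, neither side changes when $u$ and $u^*$ are interchanged, so we
may assume that $\langle u, h \rangle \ge 0$. Then
$P(u) - P(u^*) \preceq P(u - u^*) = 2 \langle u, h \rangle P(h)$, and \eqref{eq:Reflection} follows.

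Now integrate \eqref{eq:Reflection} over $U$. Its left-hand side equals
$\langle u, h \rangle P(u) + \langle u^*, h \rangle P(u^*)$ and the reflection preserves $\sigma$, so this side
integrates to $\frac{2}{d} V h$. By \eqref{eq:Moment} the right-hand side integrates to $\frac{2}{d} P(h)$. Hence
$V h \preceq P(h)$, and $V \in \partial F(x)$ by \eqref{eq:Criterion}.

For the inclusion we use the usual limit argument, as in \cite{Dolgopolik}. Let $x_n \to x$ be points of Fr\'{e}chet
differentiability with $F'(x_n) \to W$. Since $F'(x_n) h = F'(x_n; h)$, criterion \eqref{eq:Criterion} shows that
$F'(x_n) h \preceq F(x_n + h) - F(x_n)$ for all $h$. By continuity of $F$ the limit $W$ satisfies \eqref{eq:Subgrad},
and then so does every convex combination of such limits.
\end{proof}

\begin{remark}
The subgradient \eqref{eq:Steiner} depends linearly on $F$. Denoting it by $V_F$, one has
\[
  V_{F + G} = V_F + V_G, \qquad V_{\Phi \circ F} = \Phi \circ V_F
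\]
for any convex $G \colon \mathbb{R}^d \to \mathbb{S}^{\ell}$ and any linear map
$\Phi \colon \mathbb{S}^{\ell} \to \mathbb{S}^m$ that preserves positive semidefiniteness, such as $\Phi(A) = M A M^T$.
By contrast, the sum rule for whole subdifferentials is in general only an inclusion \cite[Sect.~6]{Dolgopolik}.
\end{remark}

The proof in \cite{Dolgopolik} starts from the quoted fact that $\partial_{Cl} F(x)$ is nonempty. We have not needed
this fact. To show that nothing is lost by dispensing with Rademacher's theorem, we finish by deducing it from
Theorem~\ref{thrm:Main}, with the standard device of touching a graph by a paraboloid.

\begin{proposition}
For any $x \in \mathbb{R}^d$ the set $\partial_{Cl} F(x)$ is nonempty.
\end{proposition}

\begin{proof}
Put $f = \trace F$, and let $x_n$ maximise $f(y) - n \| y - x \|^2$ over the ball $\| y - x \| \le 1$. Then
$n \| x_n - x \|^2 \le f(x_n) - f(x)$ and $f$ is bounded on the ball, so $x_n \to x$. We may thus assume that all $x_n$
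are interior points. Choose $V_n \in \partial F(x_n)$ and set $R_n(h) = F(x_n + h) - F(x_n) - V_n h \succeq 0$. The
Frobenius norm of a positive semidefinite matrix is at most its trace, so for all $h$ one has
\[
  \| R_n(h) \|_F \le \trace \big( R_n(h) + R_n(-h) \big) = f(x_n + h) + f(x_n - h) - 2 f(x_n).
\]
For fixed $n$ and small $h$ the right-hand side is at most $2 n \| h \|^2$ by the choice of $x_n$. Therefore $F$ is
Fr\'{e}chet differentiable at $x_n$ and $F'(x_n) = V_n$. For fixed $h$ the right-hand side is bounded in $n$, and hence
so is $V_n h$. Consequently $\{ V_n \}$ has a convergent subsequence, whose limit lies in $\partial_{Cl} F(x)$.
\end{proof}

\end{document}
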